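\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tb}{T^*_{\mathrm{b}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Prediction Determines the Sample Complexity of\\ Pure Exploration with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

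\begin{document}
\maketitle

\begin{abstract}
Competing systems are routinely simulated on common random numbers, and guarantees for this practice usually describe its benefit through covariances. We characterize the fixed-confidence sample complexity when the $K$ outputs of a seed take values in a finite subset of $[0,1]$ and have an arbitrary, unknown joint distribution. The results cover best-arm, best-$k$, thresholding and ranking queries. Let $R(k)$ be the least mean squared error, relative to the squared gaps, with which the relevant comparisons on one seed can be predicted from $k$ evaluations of that seed. Apart from a term linear in the inverse gaps, the sample complexity equals $\sup_k kR(k)$ up to a factor of order $\log^2K$, and this factor cannot be improved. We also identify the exact asymptotic constant and attain it without knowledge of the distribution. Three consequences follow. Inspecting a seed before deciding what else to run on it can save a factor of order $K$ over every policy that fixes this set in advance or uses synchronized streams. Instances with equal means and covariances can differ in complexity by a factor of order $K/\log K$. Finally, up to a logarithm, the joint entropy of the outputs replaces the number of systems in the leading term.
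\end{abstract}

\section{Introduction}

Two inventory policies are best compared on the same demands, and two language models on the same questions. In simulation this device is called common random numbers (CRN). A \emph{seed} fixes the random input, and each evaluation of one system on one seed has a cost. The experimenter wants to answer a question about the mean outputs, such as which is largest, with few evaluations.

For independent outputs the problem is well understood. The sample complexity is the value of a maximin allocation problem \citep{chernoff,gk}, and simple top-two rules come close to it \citep{russo}. \citet{qy} derive such rules from the dual variables of the allocation problem and obtain exact optimality in several models. They also adapt their algorithm to Gaussian outputs with a known correlation, and leave its efficiency under CRN open. We take up the question that lies behind theirs: how many evaluations does pure exploration need under CRN, and which property of the simulator decides it?

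\subsection{Motivations}

\paragraph{Going beyond covariances.}
Classical CRN procedures exploit the reduced variance of pairwise differences \citep{nm,kn,fu}. The closest work to ours is \citet{sbv}. For bounded outputs $Y_i$ with means $\theta_i$, their algorithm finds the best system $I^*$ with
\begin{equation}\label{eq:sbv}
\sum_{i\ne I^*}\ \min_{j:\theta_j>\theta_i}\Bigl\{\frac{\Var(Y_j-Y_i)}{(\theta_j-\theta_i)^2}+\frac1{\theta_j-\theta_i}\Bigr\}
\end{equation}
evaluations, up to logarithms. They give lower bounds for particular covariance structures and ask for a sharper bound for general distributions. Best linear unbiased estimation uses the whole covariance matrix to decide which models to run together \citep{su,cww}. We show that no function of the means and covariances can come close to the sample complexity on all instances.

\paragraph{Choosing seeds as well as systems.}
Most procedures either advance synchronized streams of seeds or commit to a set of systems before drawing a fresh seed. The second protocol is that of \citet{sbv} and of a recent minimax study of heavy-tailed outputs \citep{shared}. Nothing prevents an experimenter from running a few systems on a seed and only then deciding whether it deserves more. \citet{ppb} and \citet{zhou} choose system--seed pairs adaptively, with Gaussian-process and low-rank models respectively. We know of no instance-wise characterization of what this freedom is worth.

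\paragraph{The role of prediction.}
Predictions of unobserved quantities can reduce variance without creating bias \citep{rrz,ppi,zc}, and predictions of increasing accuracy can be combined by multilevel Monte Carlo \citep{heinrich,giles}. Good predictions are therefore sufficient for cheap selection. Our main result supplies the converse. Every policy that selects cheaply, however it works, yields good predictions.

\subsection{Contributions and Organization}

\begin{enumerate}
\item \emph{We show that selection under CRN is equivalent to prediction within a seed.} Theorem~\ref{thm:main} bounds the sample complexity on both sides by a learning curve, for every joint distribution. The bounds differ by a factor of order $\log^2K$, and each is attained.

\item \emph{We give the exact asymptotic complexity and a universally efficient policy.} The lower bound in Theorem~\ref{thm:exact} allows policies to return to earlier seeds at will. The matching policy has no prior knowledge of the distribution. It is a statistical benchmark and is not computationally efficient.

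\item \emph{We quantify the losses of existing approaches.} Synchronized and fixed-set policies can lose a factor of order $K$ (Theorem~\ref{thm:gap}). Bounds based on covariances can lose a factor of order $K/\log K$ (Proposition~\ref{prop:examples}).

\item \emph{We turn any prediction method into a selection procedure with finite-sample guarantees.} The reduction in Theorem~\ref{thm:pgs} has polynomial overhead and remains valid when the predictions are poor. For binary output vectors in a known class of VC dimension $d$, it finds an $\varepsilon$-good system with $\widetilde O(d/\varepsilon^2+K/\varepsilon)$ evaluations.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:example} introduces the model through best-arm identification. Section~\ref{sec:general} treats general queries and states the main theorem. Section~\ref{sec:ext} extends it to good selection and to synchronized streams. Proofs are in the appendix. Throughout, $C$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

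\section{An Illustrative Example: Selection When Few Seeds Matter}\label{sec:example}

\subsection{Problem Formulation}

There are $K\ge2$ systems. Their outputs lie in a finite set $\Y\subset[0,1]$ that contains $0$ and $1$; our bounds on the complexity do not depend on the size of $\Y$. Seed $r=1,2,\dots$ carries a vector $Y^{(r)}\in\Y^K$. These vectors are independent with a common unknown law $P$, whose mean is $\bm\theta$. At each step a policy chooses a pair $(i,r)$ that it has not used, pays one unit and observes $Y^{(r)}_i$. The choice may depend on the whole history and on independent randomness. After $\tau_\delta$ evaluations the policy stops and reports an answer. In this section the correct answer is the system with the largest mean.

\begin{definition}[$\delta$-correct]
A policy is $\delta$-correct if, under every law on $\Y^K$ that has a unique correct answer, it stops and reports that answer with probability at least $1-\delta$.
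\end{definition}

We single out two restricted classes. A \emph{batch} policy repeatedly chooses a set of systems, evaluates it on a fresh seed, and never returns to that seed. A \emph{synchronized} policy uses seed $n$ for the $n$th evaluation of each system, so it decides only which system to run next.

\subsection{The Value of Inspecting a Seed}

\begin{example}[Rare hard seeds]\label{ex:hard}
Let $K\ge3$ and $0<\Delta\le K^{-3}$. A seed is \emph{hard} with probability $1/K$. On a hard seed the outputs are independent Bernoulli variables, with mean $1/2+K\Delta$ for system $1$ and mean $1/2$ for the others. On any other seed all outputs equal one common fair coin. System $1$ is best, and every gap is $\Delta$.
\end{example}

\begin{theorem}\label{thm:gap}
In Example~\ref{ex:hard}, any $\delta$-correct batch or synchronized policies satisfy
\[
\liminf_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}\ge\frac1{64\Delta^2}.
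\]
For Algorithm~\ref{alg:bet} below, which is $\delta$-correct, the limit is at most $C/(K\Delta^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\subsection{Discussions}

Each difference $Y_1-Y_j$ has variance of order $1/K$, so about $1/(K\Delta^2)$ seeds are needed per unit of $\log(1/\delta)$. A batch or synchronized policy pays about $K$ evaluations for each of them, in agreement with~\eqref{eq:sbv}. Almost all of these evaluations are wasted. If a few systems agree on a seed, the seed is probably not hard, and all differences can be predicted to be zero. The resulting bias is removed by examining a small fraction of the seeds more closely.

In our model, therefore, no rule that only chooses which stream to advance is universally efficient. The saving comes from the fact that a few evaluations predict the rest. We show next that, up to logarithms, every saving from CRN has this origin.

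\section{General Pure-Exploration Problems}\label{sec:general}

\subsection{Preliminary}

\paragraph{The pitfalls.}
We use the terminology of \citet{qy}. A query has a finite set $\mathfrak I$ of answers, and each answer $\I$ has a nonempty set $\X_\I$ of \emph{pitfalls}. A pitfall $x$ is a comparison of the form
\[
D_x(y)=y_i-y_j\qquad\text{or}\qquad D_x(y)=\pm(y_i-b),
\]
where $i\ne j$ and $b\in(0,1)$ is a fixed threshold. The answer $\I$ is correct under $P$ if $\E_P D_x>0$ for all $x\in\X_\I$. We assume that at most one answer is correct, and that exactly one is when the means differ from each other and from $b$. Best-arm identification, best-$k$ identification, thresholding and ranking all have this form.

Fix a law $P$ that has a correct answer, and let $\X$ be the pitfall set of that answer. Put
\[
\Delta_x=\E_PD_x,\qquad \Delta_i=\min\{\Delta_x: x\in\X\text{ involves system }i\},\qquad \Lambda=\sum_{i=1}^K\frac1{\Delta_i},
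\]
with $\min\varnothing=\infty$. Let $\Alt_x=\{Q:\E_QD_x\le0\}$, a compact convex set of laws on $\Y^K$. Let $a$ be the least distance from $\{0,1\}$ to a mean or, if the query uses it, to the threshold. Write $L=\lceil\log_2K\rceil$.

\paragraph{Trees and rules.}
A \emph{tree} $A$ is a deterministic plan for one seed. Given the outputs seen so far on that seed, it evaluates a new system or stops. Its leaves partition $\Y^K$, and $P^A$ is the law of the leaf. Its cost $c(A)$ is the expected number of evaluations under $P$. There are finitely many trees, and all but the empty tree have cost in $[1,K]$. A \emph{batch tree} evaluates a fixed set of systems.

A \emph{rule} $\pi$ is a distribution over trees. Its cost and prediction errors are
\[
c(\pi)=\sum_A\pi_Ac(A),\qquad \err_x(\pi)=\sum_A\pi_A\,\E_P\bigl[\Var_P(D_x\mid\text{leaf of }A)\bigr].
\]
Running several trees on the same seed, without repeating an evaluation, is again a tree. Its partition is the common refinement of theirs, and its cost is at most the sum of their costs. We write $\pi\vee\pi'$ for the rule that runs independent draws from $\pi$ and $\pi'$ in this way.

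\paragraph{The optimal allocation problem.}
A \emph{design} $\bm n$ gives a mass $n_A\ge0$ to each nonempty tree. Its cost and its information against a law $Q$ are
\[
c(\bm n)=\sum_An_Ac(A),\qquad I_Q(\bm n)=\sum_An_A\KL(P^A\,\|\,Q^A),
\]
with $0\cdot\infty=0$. We define $I_Q(\pi)$ for a rule in the same way. A design is \emph{feasible} if $I_Q(\bm n)\ge1$ for all $x\in\X$ and $Q\in\Alt_x$. Let
\begin{equation}\label{eq:T}
T^*=\inf\{c(\bm n):\bm n\text{ is feasible}\},
\end{equation}
and let $\Tb$ be the same infimum over designs on batch trees. Both are positive and finite. Replacing each tree by a full evaluation shows that $T^*\le \Tb\le KT^*$.

\subsection{Universal Efficiency}

We first show that $T^*$ is the sample complexity. The policy follows the plug-in approach of \citet{chernoff} and \citet{gk}, with trees as experiments, and it tests by betting \citep{safe}.

A \emph{bet} for an answer $\I$ consists of a rule $\pi$ on nonempty trees and of real functions $g_{x,A}$ on the leaves of $A$, for $x\in\X_\I$, such that
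\begin{equation}\label{eq:bet}
\sum_A\pi_A\,\E_Q e^{g_{x,A}}\le1\qquad\text{for all }Q\in\Alt_x .
\end{equation}
Its \emph{rate} under $P$ is $\min_{x\in\X_\I}\sum_A\pi_A\E_Pg_{x,A}/c(\pi)$.

\begin{algorithm}[htbp]
\caption{Sampling with trees}\label{alg:bet}
\begin{algorithmic}[1]
\State Set $Z_x=0$ for every pitfall of every answer.
\For{seeds $r=1,2,\dots$}
\State Let $\widehat P$ be the empirical law of the earlier seeds whose index is a perfect square.
\If{$r$ is a perfect square or $\widehat P$ has no correct answer}
\State Evaluate all systems on seed $r$.
\Else
\State Among bets for the answer of $\widehat P$ with $|g|\le\log r$, take one of largest rate under $\widehat P$.
\State Run $A\sim\pi$ on seed $r$. Add $g_{x,A}(\text{leaf})$ to $Z_x$ for each pitfall $x$ of that answer.
\EndIf
\State If some $\I$ has $Z_x\ge\log(|\mathfrak I|/\delta)$ for all $x\in\X_\I$, stop and report $\I$.
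\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact complexity]\label{thm:exact}
For $\delta<1/2$, every $\delta$-correct policy has $\E_P[\tau_\delta]\ge T^*\log\frac1{2.4\delta}$. Algorithm~\ref{alg:bet} is $\delta$-correct and, for every $P$ with a correct answer,
\[
\lim_{\delta\to0}\frac{\E_P[\tau_\delta]}{\log(1/\delta)}=T^*.
\]
For batch policies the same statements hold with $\Tb$, when the algorithm is restricted to batch trees.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Since Algorithm~\ref{alg:bet} never returns to a seed, that option has no asymptotic value.

\subsection{Selection and Prediction}

Problem~\eqref{eq:T} ranges over all decision trees and all alternative joint laws, and it does not show which simulators are easy. Our main result replaces it by a quantity that involves one seed, one law and no testing.

\begin{definition}[Learning curve]
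For $k\ge0$ let
\[
R(k)=\min_{\pi:\,c(\pi)\le k}\ \max_{x\in\X}\frac{\err_x(\pi)}{\Delta_x^2}.
\]
With $R_0=R(0)$ and $R_\ell=R(2^\ell)$ for $\ell\ge1$, define
\[
W=\sup_{k>0}\,kR(k),\qquad \overline W=\Bigl(\sum_{\ell=0}^{L-1}\sqrt{2^\ell R_\ell}\Bigr)^2 .
\]
\end{definition}

\begin{theorem}[Prediction determines the complexity]\label{thm:main}
For every query and every law $P$ with a correct answer,
\[
\max\{a\Lambda,\ W-4\Lambda\}\ \le\ T^*\ \le\ 600\,\overline W+8L\Lambda,\qquad \overline W\le(L+1)^2W.
\]
In particular,
\begin{equation}\label{eq:main}
\frac a6\,(W+\Lambda)\ \le\ T^*\ \le\ 600\,(L+1)^2\,(W+\Lambda).
\end{equation}
The same bounds hold for $\Tb$ when $R$ is defined with batch trees only.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The term $\Lambda$ is the cost of ruling out that one system behaves differently on a small fraction of the seeds. It is linear in the inverse gaps, whereas $W$ is quadratic in them. The upper bound is a multilevel construction. The main new step is the lower bound, which extracts a predictor from an arbitrary feasible design.

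\begin{lemma}[From selection to prediction]\label{lem:pin}
Let $\bm n$ be feasible and let $t>0$. Let $\pi^t$ be the rule that includes each tree $A$ independently with probability $1-e^{-tn_A}$, runs all included trees on the same seed, and then evaluates every system with $\Delta_i\le4t$. Then
\[
c(\pi^t)\le t\,\bigl(c(\bm n)+4\Lambda\bigr)\qquad\text{and}\qquad \err_x(\pi^t)\le\Delta_x^2/t\quad\text{for all }x\in\X .
\]
\end{lemma}

The design spreads its trees over different seeds, while the lemma stacks them on one. If a large residual remained, tilting $P$ along it would produce a law in $\Alt_x$. A feasible design detects that law, so its trees carry information about the residual, and adding them reduces the error. This gives a differential inequality in $t$. The argument is related to Maurey's sampling method \citep{pisier} and to the random conditioning of \citet{montanari} and \citet{rt}.

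\begin{remark}[The dual variables]
By linear programming duality,
\[
R(k)=\max_{\bm\mu}\ \min_{\pi:\,c(\pi)\le k}\ \sum_{x\in\X}\mu_x\,\err_x(\pi)/\Delta_x^2,
\]
where $\bm\mu$ ranges over distributions on the pitfalls. Such distributions direct the sampling in \citet{qy}. Here $\bm\mu$ is the test distribution of an active learning problem whose unknown target is the output vector of a seed.
\end{remark}

\subsection{Consequences and Sharpness}

Let $\mathsf H(Y)$ be the Shannon entropy of the output vector in nats, and let $\Delta_{\min}=\min_{x\in\X}\Delta_x$.

\begin{corollary}[Entropy in place of $K$]\label{cor:entropy}
$T^*\le\Tb\le L\,\bigl(2400\,\mathsf H(Y)/\Delta_{\min}^2+8\Lambda\bigr)$.
\end{corollary}

For instance, if the outputs are determined by a scenario with $N$ possible values, then $\mathsf H(Y)\le\log N$ for any number of systems. The policy need not observe the scenario or know that it exists.

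\begin{proposition}\label{prop:examples}
Consider best-arm identification in which one system always outputs $1/2+\Delta$ and the others have mean $1/2$. For infinitely many $K$ and all small enough $\Delta$, each of the following holds.
\begin{enumerate}
\item If the other outputs are independent fair coins, then $T^*\asymp W+\Lambda\asymp K/\Delta^2$.
\item Some law with the same means and covariance matrix as in part~1 has $\Tb\le C(\log K)/\Delta^2$.
\item For a suitable $\Y$, some law has $W+\Lambda\le C/\Delta^2$ and $T^*\ge(\log K)^2/(C\Delta^2)$.
\end{enumerate}
\end{proposition}

Parts 1 and 3 show that both sides of~\eqref{eq:main} are attained up to constants. Parts 1 and 2 show that covariances do not determine the complexity. The corollary and the proposition are proved in Appendix~\ref{app:examples}.

\section{Extensions}\label{sec:ext}

\subsection{Probability of Good Selection with an Arbitrary Learner}

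Algorithm~\ref{alg:bet} learns the whole law $P$, which may take a number of seeds exponential in $K$. When a prediction method is available, its benefit can be obtained at every confidence level.

A \emph{learner} takes a nonempty set $U$ of systems and a budget $k\ge1$. It runs a randomized tree on a seed and returns predictions $f_j\in[0,1]$ for $j\in U$. It has \emph{constant} $V\ge1$ under $P$ if, for all $U$ and $k$, its expected cost is at most $k$ and
\[
\frac1{|U|}\sum_{j\in U}\E(Y_j-f_j)^2\le\frac Vk .
\]

\begin{theorem}\label{thm:pgs}
Let $\varepsilon,\delta\in(0,1/2]$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Given any learner, there is a procedure that, under every $P$, returns a system within $\varepsilon$ of the best with probability at least $1-\delta$. If the learner has constant $V$ under $P$, the expected number of evaluations is at most
\[
CL\,\Bigl(\frac{VJ^2}{\varepsilon^2}+\frac K\varepsilon\Bigr)\log\frac{KJ}\delta .
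\]
The procedure does not know $P$ or $V$. Counting a call to the learner as one step, its running time is polynomial in $K$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

The procedure and the proof are in Appendix~\ref{app:pgs}. In the spirit of boosting \citep{schapire}, it directs the learner to the systems that are still predicted badly.

\begin{example}[VC classes]
Suppose that $Y$ lies in a known subset of $\{0,1\}^K$ that has VC dimension $d\ge1$ as a class of functions on the systems. Given the labels of $k$ independent points, the one-inclusion predictor errs on a further point from the same distribution with probability at most $2d/(k+1)$ \citep{hlw}. Drawing the points uniformly from $U$ gives a learner with $V=2d$ for every such $P$. The cost is then $\widetilde O(d/\varepsilon^2+K/\varepsilon)$, where $\widetilde O$ hides logarithms. Independent sampling needs order $K/\varepsilon^2$ evaluations in the worst case \citep{mt}.
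\end{example}

\subsection{Synchronized Streams}

An allocation vector $\bm m\in\mathbb R_+^K$ evaluates system $i$ on the first $m_i$ units of a common stream. It defines a batch design of cost $\sum_im_i$, in which the mass of a set $S$ is the length of $\{u>0:\{i:m_i\ge u\}=S\}$. These designs have $K$ parameters, as in the independent case, while general batch designs have $2^K-1$.

\begin{proposition}\label{prop:sync}
Some allocation vector defines a feasible design of cost at most $CL^2(\Tb+\Lambda)$.
\end{proposition}

The proof is in Appendix~\ref{app:sync}. When $a$ is bounded away from zero, free choice of the sets thus improves the best design by at most a factor of order $\log^2K$. Polynomial gains, as in Theorem~\ref{thm:gap}, require inspecting the seed.

\section{Conclusion}

Under common random numbers, the cost of pure exploration is governed by how quickly the outputs of a seed can be learned from a few of them. This holds for every joint law, up to a factor of order $\log^2K$ and a term linear in the inverse gaps. Effort spent on a good imputation model is therefore close to the best that any selection procedure can do.

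Our exactly optimal policy is not computationally efficient, and the efficient reduction needs a learner and loses logarithmic factors. It remains to find model classes in which a rule as simple as top-two sampling attains $T^*$. We have not treated unbounded outputs, and in particular we make no claim about the Gaussian algorithm of \citet{qy} in its own model.

\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2023)]{ppi} A.~Angelopoulos, S.~Bates, C.~Fannjiang, M.~Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382, 2023.
\bibitem[arXiv:2612.30107(2026)]{shared} When shared inputs prevent heavy tails from slowing model selection: A minimax separation. arXiv:2612.30107, 2026.
\bibitem[Chernoff(1959)]{chernoff} H.~Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30(3), 1959.
\bibitem[Croci et~al.(2023)]{cww} M.~Croci, K.~Willcox, and S.~Wright. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831, 2023.
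\bibitem[Fu et~al.(2007)]{fu} M.~Fu, J.-Q. Hu, C.-H. Chen, and X.~Xiong. Simulation allocation for determining the best design in the presence of correlated sampling. \emph{INFORMS Journal on Computing}, 19(1), 2007.
\bibitem[Garivier and Kaufmann(2016)]{gk} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.
\bibitem[Giles(2008)]{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
\bibitem[Gr\"unwald et~al.(2024)]{safe} P.~Gr\"unwald, R.~de~Heide, and W.~Koolen. Safe testing. \emph{Journal of the Royal Statistical Society B}, 86(5), 2024.
\bibitem[Haussler et~al.(1994)]{hlw} D.~Haussler, N.~Littlestone, and M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.
\bibitem[Heinrich(2001)]{heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.
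\bibitem[Kaufmann et~al.(2016)]{kcg} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem[Kim and Nelson(2001)]{kn} S.-H. Kim and B.~Nelson. A fully sequential procedure for indifference-zone selection in simulation. \emph{ACM TOMACS}, 11(3), 2001.
\bibitem[Mannor and Tsitsiklis(2004)]{mt} S.~Mannor and J.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4), 2008.
\bibitem[Nelson and Matejcik(1995)]{nm} B.~Nelson and F.~Matejcik. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. \emph{Management Science}, 41(12), 1995.
\bibitem[Pearce et~al.(2022)]{ppb} M.~Pearce, M.~Poloczek, and J.~Branke. Bayesian optimization allowing for common random numbers. \emph{Operations Research}, 70(6), 2022.
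\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem[Qin and You(2023)]{qy} C.~Qin and W.~You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.
\bibitem[Raghavendra and Tan(2012)]{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem[Robins et~al.(1994)]{rrz} J.~Robins, A.~Rotnitzky, and L.~Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 89, 1994.
\bibitem[Russo(2020)]{russo} D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68(6), 2020.
\bibitem[Saad et~al.(2023)]{sbv} E.~M. Saad, G.~Blanchard, and N.~Verzelen. Covariance adaptive best arm identification. In \emph{NeurIPS}, 2023. arXiv:2306.02630.
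\bibitem[Schaden and Ullmann(2020)]{su} D.~Schaden and E.~Ullmann. On multilevel best linear unbiased estimators. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 8(2), 2020.
\bibitem[Schapire(1990)]{schapire} R.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.
\bibitem[Zhou et~al.(2024)]{zhou} J.~P. Zhou, C.~Belardi, R.~Wu, T.~Zhang, C.~Gomes, W.~Sun, and K.~Weinberger. On speeding up language model evaluation. Preprint, 2024.
\bibitem[Zrnic and Cand\`es(2024)]{zc} T.~Zrnic and E.~Cand\`es. Active statistical inference. In \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\part*{Appendix}

We use the following consequence of data processing \citep{kcg}. If $P$ and $Q$ have different correct answers and $\delta<1/2$, then the divergence between the laws of the transcript of a $\delta$-correct policy under $P$ and under $Q$ is at least
\begin{equation}\label{eq:dp}
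\beta_\delta=\log\frac1{2.4\delta}.
\end{equation}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\paragraph{Lower bound.}
Put $g=K\Delta\le1/9$ and fix $j\ne1$. Let $Q$ differ from $P$ only in that system $j$ has mean $1/2+2g$ on hard seeds. Then $j$ is best under $Q$. Let $N_j$ be the number of evaluations of $j$, and let $H_j$ be the number of these made on hard seeds.

Append the types of all seeds to the transcript. This can only increase the divergence, and the types have the same law under $P$ and $Q$. Given the types, only the $H_j$ evaluations contribute to the chain rule. Each contributes $-\frac12\log(1-16g^2)\le16g^2$. By~\eqref{eq:dp}, $\E H_j\ge\beta_\delta/(16g^2)$.

For a batch policy, $\E H_j=\E N_j/K$. For a synchronized policy, let $h(n)$ be the number of hard seeds among the first $n$. Then
\[
H_j=h(N_j)\le 2N_j/K+M,\qquad M=\sup_{n\ge0}\{h(n)-2n/K\}.
\]
The variable $M$ is the maximum of a random walk with bounded steps and negative drift, so $\E M<\infty$. In both cases $\E N_j\ge\frac K2\bigl(\beta_\delta/(16g^2)-\E M\bigr)$. Summing over $j\ne1$, the lower limit is at least $K(K-1)/(32g^2)\ge1/(64\Delta^2)$.

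\paragraph{Upper bound.}
We use Theorems~\ref{thm:exact} and~\ref{thm:main}, whose proofs do not depend on this appendix. Predicting zero gives $R_0\le1/(K\Delta^2)$. For $1\le\ell<L$, evaluate $m=2^\ell-1$ systems other than system $1$. If they agree, predict zero for every difference. Otherwise evaluate all systems.

Disagreement requires a hard seed, so the cost is at most $m+1=2^\ell$. A prediction is wrong only if the seed is hard and $m$ fair coins agree. Hence $R_\ell\le2^{2-2^\ell}/(K\Delta^2)$, which gives $\overline W\le16/(K\Delta^2)$. Finally, $L\Lambda=LK/\Delta\le1/(K\Delta^2)$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{The Lower Bound}

We may assume that $\E_P\tau_\delta<\infty$ and $\beta_\delta>0$. Fix a seed $r$, and fix the internal randomness of the policy and the vectors of all other seeds. The run is then a deterministic function of $Y^{(r)}$. Whether the policy makes another evaluation on seed $r$, and which one, depends only on the outputs it has already seen on that seed. Its evaluations on seed $r$ therefore follow a tree $A_r$. This tree is a function of the variables that we fixed, so it is independent of $Y^{(r)}$.

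For nonempty $A$ put $n_A=\sum_r\Prob(A_r=A)$. By independence, $c(\bm n)=\E_P\tau_\delta$.

Let $Q$ have full support and a different correct answer. The log-likelihood ratio of the transcript is
\[
\sum_r\log\frac{P(\text{leaf of $A_r$ containing }Y^{(r)})}{Q(\text{leaf of $A_r$ containing }Y^{(r)})}.
\]
Under $P$ the terms are almost surely bounded by a constant, and at most $\tau_\delta$ of them are nonzero. By Fubini's theorem and independence, the expectation is $I_Q(\bm n)$. So $I_Q(\bm n)\ge\beta_\delta$ by~\eqref{eq:dp}.

Now take any $x\in\X$, $Q\in\Alt_x$ and $\eta\in(0,1)$. Choose $Q'$ with full support and $\E_{Q'}D_x<0$ such that the means of $Q_\eta=(1-\eta)Q+\eta Q'$ differ from each other and from $b$. The previous step applies to $Q_\eta$ and gives
\[
\beta_\delta\le I_{Q_\eta}(\bm n)\le I_Q(\bm n)-\log(1-\eta)\sum_An_A .
\]
Letting $\eta\to0$ shows that $\bm n/\beta_\delta$ is feasible, so $\E_P\tau_\delta\ge T^*\beta_\delta$. For a batch policy every $A_r$ is a batch tree.

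\subsection{The Upper Bound}

The argument is the same for general trees and for batch trees.

\paragraph{Bets of rate close to $1/T^*$ exist.}
Let $\bm n$ be feasible, $N=\sum_An_A$ and $\pi=\bm n/N$. Fix $x\in\X$. We have $\KL(p\|q)=\sup_f\{\E_pf-\E_qe^f+1\}$. Since $\Alt_x$ is compact and convex, Sion's minimax theorem gives
\[
\sup_{(f_A)}\ \min_{Q\in\Alt_x}\sum_A\pi_A\bigl(\E_Pf_A-\E_Qe^{f_A}+1\bigr)=\inf_{Q\in\Alt_x}I_Q(\pi)\ge\frac1N,
\]
where $f_A$ ranges over real functions on the leaves of $A$. Take nearly optimal $f_A$. Put $z=\max_{Q\in\Alt_x}\sum_A\pi_A\E_Qe^{f_A}$ and $g_{x,A}=f_A-\log z$. Then~\eqref{eq:bet} holds. Since $\log z\le z-1$, the sum $\sum_A\pi_A\E_Pg_{x,A}$ is at least $1/N$ minus an arbitrarily small amount. As $c(\pi)=c(\bm n)/N$, the supremum of the rates is at least $\Gamma=1/T^*$.

\paragraph{Correctness.}
Each wrong answer has a pitfall $x$ with $P\in\Alt_x$. For this $x$, condition~\eqref{eq:bet} makes $e^{Z_x}$ a nonnegative supermartingale that starts at $1$. By Ville's inequality it reaches $|\mathfrak I|/\delta$ with probability at most $\delta/|\mathfrak I|$. A union bound over the answers bounds the error probability by $\delta$. Termination follows from the next step.

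\paragraph{Sample size.}
Run the algorithm without stopping; this process does not depend on $\delta$. Let $t_r\in[r,Kr]$ be the number of evaluations on the first $r$ seeds. Let $N_0$ be the least index such that, for all $r\ge N_0$:
\begin{enumerate}
\item the estimate used at seed $r$ satisfies $\|\widehat P-P\|_1\le r^{-1/5}$;
\item $t_r$ and all $Z_x$, $x\in\X$, differ from the sums of their conditional expected increments by at most $r^{2/3}$.
\end{enumerate}
The estimate uses about $\sqrt r$ independent vectors, and the increments are bounded by $K$ and $\log r$. By the Hoeffding and Azuma inequalities, the probability of a violation at $r$ decays faster than any power of $r$. Hence $\E N_0^2<\infty$.

Fix $\eta\in(0,\Gamma/2)$. Costs lie in $[1,K]$, so for $r\ge N_0$ the rates under $\widehat P$ and $P$ of a bet with $|g|\le\log r$ differ by $O(r^{-1/5}\log r)$, uniformly over such bets. There is therefore a constant $r_0$ with the following property. At every nonsquare $r\ge N_1=\max\{N_0,r_0\}$, the answer of $\widehat P$ is correct and the chosen bet has rate at least $\Gamma-\eta$ under $P$.

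At most $N_1+\sqrt r$ of the first $r$ seeds are not of this kind. Thus, after seed $r\ge N_1$,
\[
Z_x\ge(\Gamma-\eta)\,t_r-O\bigl((N_1+\sqrt r)\log r+r^{2/3}\bigr)\qquad\text{for all }x\in\X,
\]
with a deterministic implied constant. For a constant $r_1$, it follows that $Z_x\ge(\Gamma-2\eta)t_r$ whenever $r\ge N_2=\max\{N_1^2,r_1\}$. Therefore
\[
\tau_\delta\le K(N_2+1)+\frac{\log(|\mathfrak I|/\delta)}{\Gamma-2\eta}.
\]
Take expectations, let $\delta\to0$, and then let $\eta\to0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every construction below yields batch trees when it starts from batch trees, so it also proves the statement for $\Tb$.

\subsection{Proof of Lemma~\ref{lem:pin}}

The included trees have expected total cost at most $t\,c(\bm n)$, and at most $4t\Lambda$ systems have $\Delta_i\le4t$. This proves the cost bound.

Fix $x$ and write $D=D_x$ and $\Delta=\Delta_x$. If $\Delta\le4t$, the rule observes $D$ and its error is zero. Assume from now on that $\Delta>4t$.

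Give each tree $A$ an independent exponential clock of rate $n_A$, and let $\B_s$ be the set of trees whose clock has rung by time $s$. For a set $\B$ of trees, let $\Pi_\B$ be conditional expectation under $P$ given their leaves. It is an orthogonal projection in $L^2(P)$. Write $\Pi_A=\Pi_{\{A\}}$ and $r_\B=D-\Pi_\B D$. With $\mathbf E$ denoting expectation over the clocks and $\|\cdot\|$ the norm of $L^2(P)$, define
\[
\rho(s)=\mathbf E\|r_{\B_s}\|^2,\qquad \bar r_s=\mathbf E\,r_{\B_s}.
\]
The function $\bar r_s$ on the support of $P$ satisfies
\begin{equation}\label{eq:rbar}
|\bar r_s|\le2,\qquad \E_P\bar r_s=0,\qquad \E_P[D\,\bar r_s]=\rho(s).
\end{equation}
Since $\err_x(\pi^t)\le\rho(t)$, it suffices to show that $\rho(t)\le\Delta^2/t$.

For any $\B$ and $A$,
\[
\|r_\B\|^2-\|r_{\B\cup\{A\}}\|^2=\|\Pi_{\B\cup\{A\}}r_\B\|^2\ge\|\Pi_Ar_\B\|^2 .
\]
The process $\B_s$ is a finite Markov chain that adds $A$ at rate $n_A$. The forward equation and Jensen's inequality give
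\begin{equation}\label{eq:deriv}
-\rho'(s)\ge\sum_An_A\,\mathbf E\|\Pi_Ar_{\B_s}\|^2\ge\sum_An_A\|\Pi_A\bar r_s\|^2 .
\end{equation}

If $\rho(t)<4\Delta$, then $\rho(t)<\Delta^2/t$ and we are done. Otherwise $\rho(s)\ge4\Delta$ for all $s\le t$, because $\rho$ is nonincreasing. For such $s$ define
\[
Q(y)=\Bigl(1-\frac{\Delta}{\rho(s)}\,\bar r_s(y)\Bigr)P(y).
\]
By~\eqref{eq:rbar}, $Q$ is a probability law and $\E_QD=0$, so $Q\in\Alt_x$. The density of $Q^A$ with respect to $P^A$ is $1-u_A$, where $u_A=\Delta\,\Pi_A\bar r_s/\rho(s)$ has mean zero and $|u_A|\le1/2$. On this range $-\log(1-u)\le u+u^2$, so $\KL(P^A\|Q^A)\le\|u_A\|^2$. Feasibility and~\eqref{eq:deriv} now yield
\[
1\le I_Q(\bm n)\le\frac{\Delta^2}{\rho(s)^2}\sum_An_A\|\Pi_A\bar r_s\|^2\le\Delta^2\,\frac{d}{ds}\frac1{\rho(s)} .
\]
Integrating over $[0,t]$ gives $\rho(t)\le\Delta^2/t$. \qed

\subsection{The Lower Bounds}

Given $k>0$ and a feasible $\bm n$, apply Lemma~\ref{lem:pin} with $t=k/(c(\bm n)+4\Lambda)$. It gives $kR(k)\le c(\bm n)+4\Lambda$. Hence $W\le T^*+4\Lambda$.

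To prove $T^*\ge a\Lambda$, assume $a>0$. Fix a system $i$ and a pitfall $x$ that involves it with $\Delta_x=\Delta_i$. Let $z\in\{0,1\}$ be the value of $y_i$ that minimizes $D_x$. Let $u\ge a$ be the distance from $z$ to the mean or threshold with which $\theta_i$ is compared. Then $|\theta_i-z|=\Delta_i+u$.

Obtain $Q$ from $P$ by replacing $Y_i$ with $z$, independently with probability $\eta=\Delta_i/(\Delta_i+u)$. Then $\E_QD_x=0$. A leaf in which $i$ is not evaluated has the same probability under $P$ and $Q$, and every leaf satisfies $Q\ge(1-\eta)P$. Since $-\log(1-\eta)=\log(1+\Delta_i/u)\le\Delta_i/a$, a feasible design has
\[
1\le I_Q(\bm n)\le\frac{\Delta_i}a\sum_An_A\,P(A\text{ evaluates }i).
\]
Multiplying by $a/\Delta_i$ and summing over $i$ gives $c(\bm n)\ge a\Lambda$.

\subsection{The Upper Bound}

Write $\pi\vee x$ for the rule that runs $\pi$ and also evaluates the systems involved in $x$.

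\begin{lemma}[From prediction to selection]\label{lem:ml}
Fix $x\in\X$ and put $m=8/\Delta_x$. Let $\pi_0,\dots,\pi_L$ be rules, where $\pi_0$ is empty and $\pi_L$ evaluates all systems, and let $e_\ell=\err_x(\pi_\ell)$. Let $w_1,\dots,w_L\ge0$ satisfy, with $0/0=0$,
\begin{equation}\label{eq:ml}
\sum_{\ell=1}^L\frac{e_{\ell-1}+e_\ell}{w_\ell}\le\frac{\Delta_x^2}{100}.
\end{equation}
Suppose that a design $\bm n$ satisfies, for every $Q$,
\begin{enumerate}
\item[(a)] $I_Q(\bm n)\ge\sum_{\ell=1}^Lw_\ell\,I_Q(\pi_{\ell-1}\vee\pi_\ell)$;
\item[(b)] $I_Q(\bm n)\ge m\,I_Q(\pi_\ell\vee x)$ for $\ell=0$ and for each $1\le\ell<L$ with $w_\ell\ge m$.
\end{enumerate}
Then $I_Q(\bm n)\ge1$ for all $Q\in\Alt_x$.
\end{lemma}

\begin{proof}
For laws $p,q$ on a finite set, $q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and $\sum(\sqrt q-\sqrt p)^2\le\KL(p\|q)$. So any function $g$ with $|g|\le2$ satisfies
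\begin{equation}\label{eq:hell}
|\E_qg-\E_pg|\le2\sqrt{\E_p[g^2]\,\KL(p\|q)}+2\,\KL(p\|q).
\end{equation}
We apply this to the joint law of the trees drawn by a rule and their leaves. The divergence is then the information $I_Q$ of that rule.

Let $f_\ell$ be the conditional mean of $D_x$ under $P$, given the tree drawn from $\pi_\ell$ and its leaf. Extend it to $P$-null leaves with values in $[-1,1]$, taking $f_L=D_x$ everywhere. Then $f_0$ is constant and $\E_P(f_\ell-f_{\ell-1})^2\le2(e_{\ell-1}+e_\ell)$.

Suppose that $I_Q(\bm n)<1$. Let $j\in\{0,\dots,L\}$ be the largest index with $w_1,\dots,w_j\ge m$. Write $I_\ell=I_Q(\pi_{\ell-1}\vee\pi_\ell)$. By (a), $\sum_\ell w_\ell I_\ell<1$. Telescoping,~\eqref{eq:hell} and the Cauchy--Schwarz inequality give
\[
|\E_Qf_j-\E_Pf_j|\le\sum_{\ell=1}^j\Bigl(2\sqrt{2(e_{\ell-1}+e_\ell)I_\ell}+2I_\ell\Bigr)\le\frac{2\sqrt2}{10}\Delta_x+\frac2m<0.54\,\Delta_x .
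\]
If $j=L$, then $f_j=D_x$. If $j<L$, then $w_{j+1}<m$, so~\eqref{eq:ml} gives $e_j/m\le\Delta_x^2/100$. By (b) and~\eqref{eq:hell},
\[
|\E_Q(D_x-f_j)-\E_P(D_x-f_j)|\le2\sqrt{e_j/m}+2/m\le0.45\,\Delta_x .
\]
In both cases $|\E_QD_x-\Delta_x|<\Delta_x$, so $Q\notin\Alt_x$.
\end{proof}

For $1\le\ell<L$, let $\pi_\ell$ attain $R(2^\ell)$. Take $\pi_0$ and $\pi_L$ as in the lemma, and set
\[
w_\ell=200\sqrt{\overline W\,R_{\ell-1}/2^{\ell-1}},\qquad \ell=1,\dots,L .
\]
Since $R$ is nonincreasing, $e_{\ell-1}+e_\ell\le2R_{\ell-1}\Delta_x^2$. Hence~\eqref{eq:ml} holds for every $x$.

Build a design from $L+1$ blocks. For $\ell\ge1$, block $\ell$ is the interval $(0,w_\ell]$ with Lebesgue measure, and each of its points runs $\pi_{\ell-1}\vee\pi_\ell$. Block $0$ is $(0,\infty)$ and runs the empty tree. In each of the blocks $0,\dots,L-1$, the point $u$ also evaluates every system $i$ with $u\le8/\Delta_i$. Let $n_A$ be the resulting total mass of the tree $A$.

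Extra evaluations cannot decrease information, so (a) holds. Condition (b) is provided by the interval $(0,8/\Delta_x]$ of block $\ell$. The design is therefore feasible, and
\[
T^*\le c(\bm n)\le\sum_{\ell=1}^L3\cdot2^{\ell-1}w_\ell+8L\Lambda=600\,\overline W+8L\Lambda .
\]

\subsection{Completing the Proof}

A rule of cost at most $1/2$ draws the empty tree with probability at least $1/2$. Thus $R(1/2)\ge R_0/2$, and
\begin{equation}\label{eq:R0}
R_0\le4W .
\end{equation}
Also $2^\ell R_\ell\le W$ for $\ell\ge1$, so $\overline W\le(L+1)^2W$. This gives the right side of~\eqref{eq:main}. For the left side, if $a>0$ then $W+\Lambda\le T^*+5\Lambda\le6T^*/a$. \qed

\section{Proofs of Corollary~\ref{cor:entropy} and Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
A variable in $[0,1]$ with point masses $p_z$ has variance at most $\frac12\sum_zp_z(1-p_z)$, which is at most half its entropy. Start from $S_0=\varnothing$. Let $v_k=\max_j\E\Var(Y_j\mid Y_{S_k})$, and form $S_{k+1}$ by adding a maximizer. The sequence $v_k$ is nonincreasing, and the chain rule gives $\sum_kv_k\le\mathsf H(Y)/2$.

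The batch tree $S_k$ shows that $R(k)\le4v_k/\Delta_{\min}^2$. By the Cauchy--Schwarz inequality,
\[
\overline W\le\frac{4L}{\Delta_{\min}^2}\Bigl(v_0+\sum_{\ell\ge1}2^\ell v_{2^\ell}\Bigr)\le\frac{8L}{\Delta_{\min}^2}\sum_kv_k\le\frac{4L\,\mathsf H(Y)}{\Delta_{\min}^2}.
\]
Apply the batch version of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Take $\Delta\le K^{-2}$. Then $a\ge1/4$, $L\Lambda\le1/\Delta^2$, and $R(k)\le1/\Delta^2$ for all $k$.

\emph{Part 1.} A rule of cost at most $(K-1)/2$ leaves some coin unevaluated with probability at least $1/2$. Given a leaf in which it is unevaluated, that coin is still fair. Hence $W\ge(K-1)/(16\Delta^2)$. Also $W\le K/\Delta^2$ and $\overline W\le CK/\Delta^2$. Apply Theorem~\ref{thm:main}.

\emph{Part 2.} Let $K=2^d$, and let the other outputs be the $2^d-1$ nonempty parities of $d$ independent fair bits. They are pairwise independent fair coins. The $d$ single-bit parities determine all of them, so the batch curve vanishes for $k\ge d$. Hence $\overline W\le Cd/\Delta^2$, and Theorem~\ref{thm:main} applies.

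\emph{Part 3.} Let $K=2^d+1$, and index the other systems by $j\in\{\pm1\}^d$. Let $\xi$ be a standard Gaussian vector indexed by the sign strings of length less than $d$. Put
\[
G_j=\sum_{\ell=0}^{d-1}2^{-\ell/2}\,j_{\ell+1}\,\xi_{j_1\cdots j_\ell},\qquad Y_j=\phi(G_j).
\]
Here $\phi$ clips to $[-1,1]$, maps this interval increasingly and affinely onto $[0,1]$, and rounds to the nearest multiple of $2^{-d}$. By symmetry $\E Y_j=1/2$.

If $j$ and $j'$ share their first $\ell$ signs, then $\E(G_j-G_{j'})^2\le8\cdot2^{-\ell}$. Since $|\phi(z)-\phi(z')|\le|z-z'|/2+2^{-d}$, we get $\E(Y_j-Y_{j'})^2\le6\cdot2^{-\ell}$. Evaluating one system for each prefix of length $\ell\le d$ shows that $R(2^\ell)\le6\cdot2^{-\ell}/\Delta^2$. Moreover $R(2^d)=0$. Hence $W\le12/\Delta^2$.

For the lower bound, note that $\Var(G_j)\in[1,2]$, and that $\phi$ is nondecreasing and rises by $1$ across $[-1,1]$. So $s\mapsto\E\phi(G_j+s)$ has derivative at least an absolute constant $c_0>0$ on $[0,1]$. Assume $\Delta\le c_0$ and put $s=\Delta/c_0$. Let $Q_j$ be the law of the outputs when $\xi$ is shifted by
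\[
u_j=\frac sd\sum_{\ell=0}^{d-1}2^{\ell/2}\,j_{\ell+1}\,\mathbf e_{j_1\cdots j_\ell},
\]
where the $\mathbf e$'s are the coordinate vectors. This shift raises $G_j$ by $s$, so $Q_j$ lies in the alternative set of the pitfall of system $j$. Averaging over the signs gives
\[
2^{-d}\sum_ju_ju_j^\top=(s/d)^2\,\mathrm{Id}.
\]

Run a tree $A$, and record $G_i$ whenever a system $i$ other than the constant one is evaluated. This can only increase the divergence. Each recorded value is a linear measurement of $\xi$. Its conditional divergence is $\frac12\langle u_j,v\rangle^2$, where $v$ is the new Gram--Schmidt unit vector, or zero if there is none. The chain rule takes expectations under $P$, and the law of $v$ under $P$ does not depend on $j$. Therefore
\[
2^{-d}\sum_j\KL(P^A\|Q_j^A)\le\tfrac12(s/d)^2\,c(A).
\]
Every feasible design thus costs at least $2d^2/s^2=2c_0^2d^2/\Delta^2$.
\end{proof}

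\section{Proof of Theorem~\ref{thm:pgs}}\label{app:pgs}

Put $\iota=\log(KJ/\delta)$, and let $C_0$ be a large absolute constant.

\paragraph{Building the predictors.}
For each $\ell=1,\dots,J$, let $\eta=2^{-\ell}$, and start with $U=\{1,\dots,K\}$ and $k=1$. While $k<|U|$, perform the following test. Run the learner with input $(U,k)$ on $\lceil C_0\iota/\eta\rceil$ fresh seeds, and evaluate all systems on these seeds. If at least half of the systems in $U$ have empirical squared error at most $\eta/2$, assign the input $(U,k)$ to those systems and remove them from $U$. Otherwise double $k$. Once $k\ge|U|$, assign direct evaluation to the systems that remain.

Each test at least halves $|U|/k$, so there are at most $L$ tests per level. The level-$\ell$ predictor runs each of the at most $L+1$ assigned methods once on a seed. Let $f_{\ell,j}$ be the prediction of $Y_j$ by the method assigned to $j$.

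Let $\mathcal E$ be the event that, in every test, each system with true error at most $\eta/4$ has empirical error at most $\eta/2$, and each system with true error above $\eta$ has empirical error above $\eta/2$. The multiplicative Chernoff bound and a union bound give $\Prob(\mathcal E)\ge1-\delta/(2K)$. On $\mathcal E$, whatever the learner, $\E(Y_j-f_{\ell,j})^2\le2^{-\ell}$ on a fresh seed, for all $j$ and $\ell$.

\paragraph{Estimating the means.}
Set $f_{0,j}=0$ and $f_{J+1,j}=Y_j$. For $\ell=1,\dots,J+1$, average $f_{\ell,j}-f_{\ell-1,j}$ over $n_\ell$ fresh seeds, where
\[
n_\ell=\lceil C_0J\iota\,2^{-\ell}/\varepsilon^2\rceil\quad(\ell\le J),\qquad n_{J+1}=\lceil C_0\iota/\varepsilon\rceil .
\]
Let $\widehat\theta_j$ be the sum of these averages, and return a maximizer of $\widehat\theta_j$.

Given the predictors, $\widehat\theta_j$ is unbiased and is a sum of independent terms. Since $\varepsilon/2\le2^{-J}\le\varepsilon$, each centered term is at most $4\varepsilon/(C_0\iota)$ in absolute value. On $\mathcal E$ the variance is at most
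\[
\sum_{\ell=1}^J\frac{6\cdot2^{-\ell}}{n_\ell}+\frac{\varepsilon}{n_{J+1}}\le\frac{7\varepsilon^2}{C_0\iota}.
\]
By Bernstein's inequality, all $K$ estimates are then within $\varepsilon/2$ of the means with probability at least $1-\delta/2$. This proves correctness.

\paragraph{Cost.}
Suppose that the learner has constant $V$. If $k\ge8V/\eta$, Markov's inequality shows that at least half of $U$ has true error at most $\eta/4$. On $\mathcal E$, therefore, $k$ never exceeds $16V/\eta$, and the level-$\ell$ predictor has total budget at most $16(L+1)V2^\ell$.

Charge each fully evaluated seed $K$. Charge each other seed the sum of the budgets run on it, capped at $K$. The charge of a seed is fixed before the seed is drawn and bounds its conditional expected cost. On $\mathcal E$ the total charge is at most
\[
CKL\iota/\varepsilon+\sum_{\ell=1}^Jn_\ell\,CLV2^\ell\le CL\iota\,\bigl(K/\varepsilon+VJ^2/\varepsilon^2\bigr).
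\]
The number of seeds is always at most $C\iota(L/\varepsilon+J/\varepsilon^2)$. Since $\Prob(\mathcal E^c)\le1/K$, the complement of $\mathcal E$ adds at most this number to the expected charge. \qed

\section{Proof of Proposition~\ref{prop:sync}}\label{app:sync}

Take a feasible batch design with $c(\bm n)\le2\Tb$, and put $B=c(\bm n)+4\Lambda$. Let $S^t$ be the random set drawn by the rule $\pi^t$ of Lemma~\ref{lem:pin}. Write $\err_x(S)$ for the error of a fixed set $S$. Then $\E|S^t|\le tB$ and $\E\,\err_x(S^t)\le\Delta_x^2/t$.

For an integer $u\ge1$, the set $S^t$ can be coupled to contain $u$ independent copies of $S^{t/u}$. By Markov's inequality, each copy has error above $4u\Delta_x^2/t$ with probability at most $1/4$. So $X=t\,\err_x(S^t)/(4\Delta_x^2)$ satisfies $\Prob(X>u)\le4^{-u}$, and hence $\E2^X\le4$.

For $1\le\ell<L$, draw independent sets $S_\ell$ distributed as $S^t$ with $t=2^\ell/B$. For a fixed $x$, the sum of the corresponding variables $X$ exceeds $4L+2$ with probability at most $4^L2^{-4L-2}=4^{-L}/4$. There are at most $K^2\le4^L$ pitfalls in $\X$. Moreover, $\sum_\ell2^{-\ell}|S_\ell|$ exceeds $2L$ with probability at most $1/2$. Fix a realization in which none of these events occurs, and put $S_0=\varnothing$ and $S_L=\{1,\dots,K\}$.

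By Lemma~\ref{lem:pin} and~\eqref{eq:R0}, $\err_x(S_0)\le4B\Delta_x^2$. Therefore
\[
\sum_{\ell=0}^{L-1}2^\ell\,\err_x(S_\ell)\le28LB\Delta_x^2\quad\text{for all }x\in\X,\qquad \sum_{\ell=1}^L2^{-\ell}|S_\ell|\le2L+1 .
\]
Thus~\eqref{eq:ml} holds with $\pi_\ell=S_\ell$ and $w_\ell=8400LB\,2^{-\ell}$. Define
\[
m_i=\max\bigl\{8/\Delta_i,\ \max\{2w_\ell:1\le\ell\le L,\ i\in S_\ell\}\bigr\}.
\]
The intervals $(w_\ell,2w_\ell]$ of the stream are disjoint, and the $\ell$th of them evaluates $S_{\ell-1}\cup S_\ell$. This gives condition (a) of Lemma~\ref{lem:ml}. The interval $(0,8/\Delta_x]$ evaluates the systems involved in $x$ and every $S_\ell$ with $w_\ell\ge8/\Delta_x$. This gives condition (b). The design is therefore feasible, and
\[
\sum_im_i\le8\Lambda+\sum_{\ell=1}^L2w_\ell|S_\ell|\le CL^2(\Tb+\Lambda).
\]
This completes the proof. \qed

\end{document}
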